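\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\newcommand{\PI}{\mathbf{\Pi}^1_2}
\newcommand{\SI}{\mathbf{\Sigma}^1_2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
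\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Inner Calmness* and Calculus:\\ Sharp Bounds on Descriptive Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Inner calmness* allows one to compute tangents and normals to the domain of a closed-graph mapping $M\colon\R^m\tto\R^n$ from its generalized derivatives. We study how far this assumption can be simplified. Answering a question of Benko and Mehlitz, we show that it follows from inner semicompactness and the first-order sufficient condition for calmness at all points of the reference image. Our main construction shows that no condition of this kind characterizes it. For all $m,n\geq1$, the sets of points where a closed-graph mapping is inner calm* are exactly the $\PI$ subsets of $\R^m$. Each of them is realized by a continuous compact-valued mapping whose Lipschitz quotients diverge as slowly as one prescribes. If $m,n\geq2$, the tangent rule can be made to fail at all remaining points, and neither dimension can be lowered in this statement. Consequently, for $m,n\geq2$, no Borel or even $\SI$ condition is implied by inner calmness* and implies the tangent rule. In the same dimensions, it is independent of ZFC whether this rule always holds on a Lebesgue measurable set.

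\section{Introduction}\label{sec:intro}

A calculus rule of variational analysis is only as useful as its qualification condition. The most successful conditions can be read off from a generalized derivative. The Aubin property is equivalent to the Mordukhovich criterion \cite[Theorem~9.40]{RW}, and isolated calmness is equivalent to the Levy--Rockafellar criterion \cite{Levy}. When a new condition enters the calculus, it is natural to look for a similar test, or for a weaker and simpler condition which serves the same purpose.

Benko and Mehlitz \cite{BM} traced most of the calculus back to two patterns. One describes tangents and normals to an image $M(\yb)$ of a mapping $M\colon\R^m\tto\R^n$ and rests on calmness. The other describes them for $\dom M$. It yields the image rule, the sum rule for sets, and formulas for marginal functions, and its prototype is the \emph{tangent rule}
\[
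 T_{\dom M}(\yb)=\bigcup_{\xb\in M(\yb)}\dom DM(\yb,\xb).
\]
The assumption behind this pattern is \emph{inner calmness*}. Benko \cite{Be} introduced it as a relaxation of inner calmness \cite{BGO} in which the base point $\xb$ may depend on the sequence approaching $\yb$. All polyhedral mappings have this property \cite[Theorem~3.4]{Be}, and it has since been used for second subderivatives \cite{BM2} and for value functions \cite{BY}. A strictly weaker \emph{fuzzy} variant is equivalent to the tangent rule \cite[Theorem~4.1]{BM}. The fuzzy variant follows from inner semicompactness together with Gfrerer's first-order sufficient condition for calmness (FOSCclm) at all points of $M(\yb)$. Whether these hypotheses give inner calmness* itself was left open in \cite[Sections~4 and~7]{BM}.

This paper has two goals. The first is to answer that question in the affirmative, which takes only a short argument, see Theorem~\ref{thm:FOSC}. The second and main goal is to find the limit of all improvements of this kind. We do so by determining on which sets inner calmness* and the calculus rules can hold. Recall that a set is $\PI$ if it is defined by a formula $\forall a\,\exists a'$ (Borel condition), where $a$ and $a'$ range over Polish spaces, and $\SI$ if the quantifiers are $\exists a\,\forall a'$. For mappings with closed graph, and with closed domain where calculus rules are concerned, we prove the following.
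\begin{itemize}
\item For all $m,n\geq1$, the sets of points of inner calmness* are exactly the $\PI$ subsets of $\R^m$ (Theorem~\ref{thm:ic}).
\item For $m,n\geq2$, the same is true of the sets where the tangent rule holds, and of those where the rule for directional limiting normals holds. One mapping can be inner calm* on the given set and violate both rules everywhere else (Theorem~\ref{thm:rules}). For the tangent rule, both dimension bounds are sharp (Proposition~\ref{prop:dim}).
\item For $n\geq2m$, the sets where the rule for regular normals holds are exactly the analytic sets (Theorem~\ref{thm:rules}).
\end{itemize}
The examples are compact-valued and continuous. Their modulus of continuity can be taken to be $t\,\theta(t)$, with $\theta(t)\uparrow\infty$ arbitrarily slowly as $t\downarrow0$. This is best possible, since a bounded $\theta$ gives the Aubin property and hence all rules at all points.

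The construction yields a lower bound for qualification conditions. The pointbased criteria mentioned above are $\SI$ conditions. For $m,n\geq2$, no $\SI$ condition lies between inner calmness* and the tangent rule, and no Borel condition does so even up to null sets (Corollary~\ref{cor:cq}). Thus the alternation ``for every sequence there is a base point'' survives in every relaxation of inner calmness* which still yields the tangent rule.

The closest earlier results come from descriptive set theory. Becker \cite{Becker} showed that the existence of a pointwise convergent subsequence of a sequence of continuous functions can encode any $\SI$ statement, see also \cite[Theorem~37.14]{Kechris}, \cite{BKL}, and the result on tall ideals in \cite{GH}. The idea that a quantifier over subsequences has this strength is taken from those works. There, each instance is encoded by its own sequence of functions or sets. Here, all instances have to be realized by the local metric behavior of one almost Lipschitzian mapping, at all points of $\R^m$ at once, and with values in the line or the plane. In form, our classification resembles Zahorski's description of the sets of nondifferentiability of continuous functions \cite{Zahorski}. Within variational analysis, we know only of individual counterexamples to inner calmness*, such as \cite[Example~2.7]{Be}.

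Section~\ref{sec:prelim} fixes the notation and states the results we rely on. The construction is carried out in Section~\ref{sec:example}. We apply it to inner calmness* in Section~\ref{sec:ic}, where the open question is also settled, and to the calculus rules in Section~\ref{sec:rules}. Section~\ref{sec:app} treats qualification conditions, measurability, and marginal functions, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized Derivatives and Stability Notions}

We follow the notation of \cite{BM}. The Euclidean norm, unit ball, and unit sphere are $\norm\cdot$, $\B$, and $\Sp$, the maximum norm is $\norm\cdot_\infty$, and $\N=\{1,2,\dots\}$. Let $\Omega$ be closed and $z\in\Omega$. The tangent cone $T_\Omega(z)$ consists of all $w$ such that $z+t_jw_j\in\Omega$ for some $t_j\downarrow0$ and $w_j\to w$. Its polar $\widehat N_\Omega(z):=T_\Omega(z)^\circ$ is the regular normal cone. The directional limiting normal cone $N_\Omega(z;w)$ consists of all limits of vectors $z_j^*\in\widehat N_\Omega(z+t_jw_j)$ along such sequences, and $N_\Omega(z):=N_\Omega(z;0)$.

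Throughout, $M\colon\R^m\tto\R^n$ has a closed graph. For $(\yb,\xb)\in\gph M$, we put
\begin{align*}
 DM(\yb,\xb)(v)&:=\{u\mid (v,u)\in T_{\gph M}(\yb,\xb)\},\\
 D^*M((\yb,\xb);(v,u))(x^*)&:=\{y^*\mid (y^*,-x^*)\in N_{\gph M}((\yb,\xb);(v,u))\}.
\end{align*}
The coderivatives $\widehat D^*M(\yb,\xb)$ and $D^*M(\yb,\xb)$ arise in the same way from $\widehat N_{\gph M}$ and $N_{\gph M}$. All inner notions are understood with respect to $\dom M$.

\begin{definition}\label{def:ic}
The mapping $M$ is \emph{inner calm*} at $\yb\in\dom M$ if there is $\kappa>0$ such that each sequence $(y_j)\subset\dom M$ with $y_j\to\yb$ admits a point $\xb\in\R^n$ satisfying
\begin{equation}\label{eq:ic}
 \dist(\xb,M(y_j))\leq\kappa\norm{y_j-\yb}\quad\text{for infinitely many }j.
\end{equation}
The infimum of all such $\kappa$ is the \emph{modulus}. If \eqref{eq:ic} is replaced by $\liminf_j\dist(\xb,M(y_j))=0$, then $M$ is called \emph{inner semicompact} at $\yb$.
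\end{definition}

Inner semicompactness at $\yb$ is equivalent to the existence of $R>0$ with
\begin{equation}\label{eq:isc}
 \dist(0,M(y))\leq R\qquad\forall y\in\dom M\cap(\yb+R^{-1}\B).
\end{equation}
Indeed, \eqref{eq:isc} is sufficient by compactness, and its failure for all $R$ gives $y_j\to\yb$ in $\dom M$ with $\dist(0,M(y_j))\to\infty$.

Fix $\xb\in M(\yb)$. Then $M$ is \emph{inner semicontinuous} at $(\yb,\xb)$ if $\dist(\xb,M(y))\to0$ as $y\to\yb$ in $\dom M$, and \emph{inner calm} if this distance is $O(\norm{y-\yb})$. It has the \emph{Aubin property} there if, for some $\kappa$ and some neighborhood $U$ of $\xb$, we have $M(y)\cap U\subset M(y')+\kappa\norm{y-y'}\B$ for all $y,y'$ near $\yb$. This implies inner calmness, and hence inner calmness*. By the Mordukhovich criterion, it is equivalent to $D^*M(\yb,\xb)(0)=\{0\}$. Fixing $y'=\yb$ defines \emph{calmness}, which is called \emph{isolated} if $\xb$ is an isolated point of $M(\yb)$. Calmness at $(\yb,\xb)$ follows from
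\begin{equation}\label{eq:FOSC}\tag{FOSCclm}
 D^*M((\yb,\xb);(0,u))(0)=\{0\}\qquad\forall u\in DM(\yb,\xb)(0)\setminus\{0\},
\end{equation}
see \cite{Gf,GO} and \cite[Lemma~4.7]{BM}.

Now let $\dom M$ be closed as well, and put $\D_M(\yb):=\bigcup_{\xb\in M(\yb)}\dom DM(\yb,\xb)$. This cone is always contained in $T_{\dom M}(\yb)$. We study the following three rules at $\yb\in\dom M$:
\begin{align}
 T_{\dom M}(\yb)&=\D_M(\yb),\label{eq:T}\tag{T}\\
 \widehat N_{\dom M}(\yb)&=\bigcap_{\xb\in M(\yb)}\widehat D^*M(\yb,\xb)(0),\label{eq:N}\tag{$\widehat{\mathrm N}$}\\
 N_{\dom M}(\yb;v)&\subset\bigcup_{\xb\in M(\yb)}\ \bigcup_{u\in DM(\yb,\xb)(v)}D^*M((\yb,\xb);(v,u))(0)\qquad\forall v\in\R^m.\label{eq:dN}\tag{dN}
\end{align}
The right-hand side of \eqref{eq:N} equals $\D_M(\yb)^\circ$. By \cite[Theorem~3.1]{BM} and the fact that $0\in N_{\dom M}(\yb;v)$ for each tangent $v$, we have
\begin{equation}\label{eq:chain}
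 \text{inner calmness*}\ \Longrightarrow\ \eqref{eq:dN}\ \Longrightarrow\ \eqref{eq:T}\ \Longrightarrow\ \eqref{eq:N}.
\end{equation}
Since \eqref{eq:T} is equivalent to fuzzy inner calmness* \cite[Theorem~4.1]{BM}, all our statements about \eqref{eq:T} apply to that property, too.

Our examples belong to the following class.

\begin{definition}
A \emph{gauge} is a nonincreasing function $\theta\colon(0,\infty)\to[1,\infty)$ such that $\theta(t)\to\infty$ and $t\,\theta(t)\to0$ as $t\downarrow0$. A mapping $M\colon\R^m\tto\R^n$ is \emph{$\theta$-Lipschitz} if all its values are nonempty and compact and
\[
 M(y)\subset M(y')+\theta(\norm{y-y'})\norm{y-y'}\B\qquad\forall y\neq y'.
\]
\end{definition}

Such a mapping has closed graph and domain $\R^m$. It is locally bounded, and it is inner semicontinuous at every point of its graph.

\subsection{Analytic and Projective Sets}\label{sec:dst}

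The following facts can be found in \cite[Sections~14, 15, and~37]{Kechris}. A subset of a Polish space $X$ is \emph{analytic} if it is empty or a continuous image of $\N^\N$. Borel sets are analytic, and analytic sets are stable under projections. A set $A\subset X$ is $\PI$ if
\begin{equation}\label{eq:pi}
 A=\{y\in X\mid (y,a)\in B\ \ \forall a\in Y\}
\end{equation}
for some Polish space $Y$ and some analytic $B\subset X\times Y$. By the Borel isomorphism theorem, any prescribed uncountable Polish space can be used as $Y$. The complements of $\PI$ sets are the $\SI$ sets. All three classes are stable under countable unions, countable intersections, and continuous pre-images. In $\R$, there are analytic sets which are not Borel, and $\PI$ sets which are not $\SI$. Analytic sets are $\PI$, $\SI$, and Lebesgue measurable.

\section{On a Universal Example}\label{sec:example}

We construct a mapping whose inner Lipschitzian behavior is prescribed at every point and for every way of approaching that point. To describe the latter, put $\Lambda:=\Sp\times[-1,1]$ and
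\[
 \lambda(w):=\bigl(w/\norm w,\ \cos\ln\norm w\bigr)\in\Lambda\qquad\forall w\in\R^m\setminus\{0\}.
\]
A sequence $(y_j)\subset\R^m\setminus\{\yb\}$ \emph{converges to $\yb$ with type $(v,\alpha)$} if $y_j\to\yb$ and $\lambda(y_j-\yb)\to(v,\alpha)$. For such a sequence, we always write $r_j:=\norm{y_j-\yb}$. The second component of $\lambda$ provides uncountably many types even if $m=1$. Clearly,
\begin{equation}\label{eq:type}
 \norm{w_j-w_j'}=o(\norm{w_j})\quad\Longrightarrow\quad\lambda(w_j)-\lambda(w_j')\to0.
\end{equation}
Let $\ell(y)$ denote the first coordinate of $y\in\R^m$, and put $\Sp_1:=\{v\in\Sp\mid|\ell(v)|=\norm v_\infty\}$. We call a nonempty compact set $C\subset\R$ \emph{lacunary} if, for each $R>1$, there are arbitrarily small $\eta>0$ such that no distance between two points of $C$ lies in $[\eta/R,R\eta]$.

\subsection{A Thin Family of Lipschitz Functions}

The functions in the first lemma are obtained from $\ell$ by adding small bumps at a sparse sequence of scales. A bump near $y_j$ brings the function back to nearly its value at $\yb$. Infinitely many scales are allowed only if they come with a witness for membership in a given analytic set. We repeat each bump periodically, so that only few patterns occur at each scale. This is why a lacunary set suffices to index the family.

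\begin{lemma}\label{lem:family}
Let $E\subset\R^m\times\Lambda$ be analytic. There are a lacunary set $C$ and $7$-Lipschitz functions $\varphi_c\colon\R^m\to\R$, $c\in C$, with the following properties.
\begin{itemize}
\item[(i)] For each $y\in\R^m$, the set $\{\varphi_c(y)\mid c\in C\}$ is countable, and $|\varphi_c(y)-\varphi_{c'}(y)|\leq16|c-c'|^2$ for all $c,c'\in C$.
\item[(ii)] If $(y_j)$ converges to $\yb$ with type $(v,\alpha)$ and $(\yb,v,\alpha)\in E$, then there is $c\in C$ such that $\varphi_c(y_j)-\varphi_c(\yb)=O(r_j/\ln^2r_j)$ along a subsequence.
\item[(iii)] If $(y_j)$ converges to $\yb$ with type $(v,\alpha)$, where $v\in\Sp_1$ and $(\yb,v,\alpha)\notin E$, then $\liminf_j|\varphi_c(y_j)-\varphi_c(\yb)|/r_j>0$ for every $c\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
If $E$ is empty, take $C:=\{0\}$ and $\varphi_0:=\ell$. Otherwise, write $E=\Phi(\N^\N)$ with $\Phi$ continuous. Let $E_{\beta_1\dots\beta_i}$ be the image under $\Phi$ of all sequences beginning with $\beta_1,\dots,\beta_i$. For $b\in\N$, put
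\[
 \delta_b:=2^{-2^{b-1}},\qquad n_b:=5^m2^{(b+1)(5m+2)}.
\]
Since $\delta_{b+1}=\delta_b^2$, we can fix $b_0\geq4$ such that
\begin{equation}\label{eq:tail}
 \sum_{b'>b}n_{b'}\delta_{b'}\leq\delta_b^{3/2}\leq\delta_b/2\qquad\forall b\geq b_0.
\end{equation}

\emph{Chains.}
A \emph{step} is a quadruple $(k,p,w,\beta)$ of the following kind. Its \emph{order} $k\geq2^{b_0}$ and $\beta$ are natural numbers, and with
\[
 t:=2^{-k},\qquad\rho:=t/k^2,
\]
we have $p,w\in\rho\Z^m$ and $t\leq\norm w_\infty\leq2t$. There are countably many finite sequences of steps, including the empty one. Choose an injective map $\nu$ from these sequences to $\N$ whose value is at least twice each order occurring in its argument. A \emph{chain} is an empty, finite, or infinite sequence of steps $\sigma_i=(k_i,p_i,w_i,\beta_i)$, with associated numbers $t_i$ and $\rho_i$, such that for all $i$
\begin{itemize}
\item[(a)] $k_i\geq\nu(\sigma_1,\dots,\sigma_{i-1})$,
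\item[(b)] $\norm{p_i-p_{i-1}}_\infty\leq\rho_{i-1}$ if $i\geq2$,
\item[(c)] $\dist\bigl((p_i,\lambda(w_i)),E_{\beta_1\dots\beta_i}\bigr)\leq1/i$.
\end{itemize}
By (a), we have $k_{i+1}\geq2k_i$. As $k_i\geq16$, this gives $3t_{i+1}\leq\rho_i$. For an infinite chain, (c) and the continuity of $\Phi$ yield
\begin{equation}\label{eq:witness}
 \lim_{i\to\infty}(p_i,\lambda(w_i))=\Phi(\beta_1,\beta_2,\dots)\in E.
\end{equation}

\emph{The function of a chain.}
Fix a chain. Let $P_i$ be the set of all $p\in p_i+k_it_i\Z^m$ with $\norm{p-p_{i-1}}_\infty\leq\rho_{i-1}$, where the inequality is omitted for $i=1$. By (b), $p_i\in P_i$. Put $\norm z_\diamond:=2\norm z_\infty+4|\ell(z)|$ and, for $p\in P_i$,
\begin{align*}
 \psi_{i,p}(y)&:=\sgn(\ell(w_i))\max\{0,\ |\ell(w_i)|-\norm{y-p-w_i}_\diamond\},\\
 K_{i,p}&:=\{y\mid\norm{y-p-w_i}_\infty\leq\norm{w_i}_\infty/2\}.
\end{align*}
The function $\psi_{i,p}$ is $6$-Lipschitz for the maximum norm, satisfies $|\psi_{i,p}|\leq2t_i$, and vanishes outside the cube $K_{i,p}$. Moreover,
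\begin{equation}\label{eq:cube}
 t_i/2\leq\norm{y-p}_\infty\leq3t_i\qquad\forall y\in K_{i,p}.
\end{equation}
Let $Q_i:=\{y\mid\norm{y-p_i}_\infty\leq2\rho_i\}$. By \eqref{eq:cube} and $k_i\geq16$, the cubes $K_{i,p}$, $p\in P_i$, are disjoint from each other and from $Q_i$. By $3t_{i+1}\leq\rho_i$, the cube $Q_i$ contains $Q_{i+1}$ and all $K_{i+1,p}$. Hence all the cubes $K_{i,p}$ are pairwise disjoint. For a finite chain, they form a locally finite family. For an infinite chain, $\bigcap_iQ_i$ consists of a single point $h$, which lies in no $K_{i,p}$, and the family is locally finite on $\R^m\setminus\{h\}$. Define
\[
 \varphi:=\ell-\sum_i\sum_{p\in P_i}\psi_{i,p}.
\]
At each point, at most one term of the sum is nonzero. Each finite partial sum agrees locally with a single term and is therefore $6$-Lipschitz. Passing to the pointwise limit shows that $\varphi$ is $7$-Lipschitz for the maximum norm, and so for the Euclidean norm.

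\emph{The set $C$ and assertion (i).}
The \emph{signature} of the $i$-th step of a chain is
\[
 \bigl((\sigma_1,\dots,\sigma_{i-1}),\ k_i,\ p_i+k_it_i\Z^m,\ w_i\bigr).
\]
It determines $P_i$ and the functions $\psi_{i,p}$. Let us count the signatures of order $k$. By (a) and the injectivity of $\nu$, there are at most $k$ choices for the first entry. There are $k^{3m}$ cosets and at most $(4k^2+1)^m$ vectors $w_i$. Thus at most $n_b$ signatures have their order in $[2^b,2^{b+1})$, and we label them by distinct numbers from $\{1,\dots,n_b\}$. A chain has at most one step with order in this interval. Let $d_b$ be the label of its signature, and let $d_b:=0$ if there is no such step. The \emph{code} of the chain is
\[
 c:=\sum_{b\geq b_0}d_b\delta_b,
\]
and $C$ is the set of all codes.

Chains with the same digits $d_b$ have the same function. Suppose that the digits of two chains first differ at $b$. By \eqref{eq:tail}, their codes satisfy $|c-c'|\geq\delta_b/2$. The steps of order less than $2^b$ contribute equally to both functions, while the other steps contribute at most $2\delta_b^2$ in absolute value to each. So the functions differ by at most $4\delta_b^2\leq16|c-c'|^2$. In particular, the function of a chain depends only on its code $c$, and we denote it by $\varphi_c$. Only countably many functions $\psi_{i,p}$ occur altogether, so (i) follows.

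The digit sequences of chains form a closed subset of $\prod_b\{0,\dots,n_b\}$. Indeed, let $d$ lie in the closure. Then each initial part of $d$ agrees with the digits of some chain. If $d$ has finitely many nonzero entries, it is the digit sequence of a truncated chain. Otherwise, for each $i$, the first $i$ signatures named by $d$ are the first $i$ signatures of some chain. Hence the first entries of the signatures named by $d$ extend one another, and their union is an infinite chain with digits $d$. The code depends continuously on the digits, so $C$ is compact. For each $b\geq b_0$, two codes differ by at most $\delta_b^{3/2}$ if their digits agree up to $b$, and by at least $\delta_b/2$ otherwise. Thus $C$ is lacunary.

\emph{Assertion (ii).}
Write $(\yb,v,\alpha)=\Phi(\beta_1,\beta_2,\dots)$. For large $j$, define the order $k(j)$ by $t<\norm{y_j-\yb}_\infty\leq2t$. Round the coordinates of $\yb$ and $y_j-\yb$ to nearest multiples of $\rho$, and call the results $p(j)$ and $w(j)$. Since $t$ is a multiple of $\rho$, we have $t\leq\norm{w(j)}_\infty\leq2t$. Furthermore, $k(j)\to\infty$, and $(p(j),\lambda(w(j)))\to(\yb,v,\alpha)$ by \eqref{eq:type}. So we can choose $j_1<j_2<\dots$ recursively such that the steps $\sigma_i:=(k(j_i),p(j_i),w(j_i),\beta_i)$ satisfy (a) and (c). From $\norm{p_i-\yb}_\infty\leq\rho_i/2$, we get (b) as well as $h=\yb$.

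Let $c$ be the code of this chain. Then $\varphi_c(\yb)=\ell(\yb)$ and $\varphi_c(p_i+w_i)=\ell(p_i)$. Since $\norm{y_{j_i}-p_i-w_i}_\infty\leq\rho_i$, we obtain
\[
 |\varphi_c(y_{j_i})-\varphi_c(\yb)|\leq7\rho_i+\rho_i/2\leq8t_i/k_i^2.
\]
As $t_i\leq r_{j_i}\leq2\sqrt m\,t_i$, this proves (ii).

\emph{Assertion (iii).}
Fix a chain with code $c$. Suppose that, after passing to a subsequence,
\begin{equation}\label{eq:contra}
 \varphi_c(y_j)-\varphi_c(\yb)=o(r_j).
\end{equation}

Assume first that the chain is finite or that $\yb\neq h$. Near $\yb$, the function $\varphi_c$ then equals $\ell$ or $\ell-\psi_{i,p}$ for a single pair $(i,p)$. Consider one-sided derivatives in direction $v$. That of $|\ell|$ equals $\pm|\ell(v)|$ at every point, and that of $\norm\cdot_\infty$ has absolute value at most $\norm v_\infty=|\ell(v)|$. So that of $\norm\cdot_\diamond$ has absolute value at least $2|\ell(v)|$. Hence $\psi_{i,p}'(\yb;v)$ is zero or has absolute value at least $2|\ell(v)|$. In all cases, $|\varphi_c'(\yb;v)|\geq|\ell(v)|>0$. Since $\varphi_c$ is Lipschitz, this contradicts \eqref{eq:contra}.

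Now let the chain be infinite and $\yb=h$, so that $\varphi_c(\yb)=\ell(\yb)$. We have $\ell(y_j-\yb)/r_j\to\ell(v)\neq0$. By \eqref{eq:contra}, for each large $j$ there are $i=i(j)$ and $p\in P_i$ with $|\psi_{i,p}(y_j)|\geq|\ell(v)|r_j/2$. In particular, $y_j\in K_{i,p}$. Using $\yb\in Q_i$, \eqref{eq:cube}, and $|\psi_{i,p}|\leq2t_i$, we find
\[
 t_i/4\leq r_j\leq4t_i/|\ell(v)|.
\]
Thus $i(j)\to\infty$ and $\rho_{i(j)}=o(r_j)$. If $p\neq p_i$, then $r_j\geq(k_i-4)t_i$, which is impossible for large $j$. Hence $p=p_i$. With $z_j:=y_j-p_i-w_i$, the definition of $\psi_{i,p_i}$ gives
\[
 \varphi_c(y_j)=\ell(p_i)+\ell(z_j)\pm\norm{z_j}_\diamond.
\]
It follows that $2\norm{z_j}_\infty\leq|\varphi_c(y_j)-\varphi_c(\yb)|+2\rho_i=o(r_j)$. Therefore $\norm{y_j-\yb-w_{i(j)}}=o(r_j)$, and \eqref{eq:type} yields $(p_{i(j)},\lambda(w_{i(j)}))\to(\yb,v,\alpha)$. By \eqref{eq:witness}, this point lies in $E$, a contradiction.
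\end{proof}

\subsection{Two Expanding Maps}

Lemma~\ref{lem:family} separates vanishing from nonvanishing difference quotients. We now magnify the latter to infinity. In the plane, we use a family of parallel curves of von Koch type. As in Whitney's example \cite{Whitney}, the parametrization has an inverse with vanishing derivative.

\begin{lemma}\label{lem:plane}
Let $C$ be lacunary, let $\theta$ be a gauge, and put $Z:=\R\times C$. There is a map $\Gamma\colon Z\to\R^2$ with the following properties.
\begin{itemize}
\item[(i)] If $t>0$ and $\norm{z-z'}\leq t$, then $\norm{\Gamma(z)-\Gamma(z')}\leq3t\,\theta(t)$.
\item[(ii)] If $0<r_j\to0$ and $\Gamma(z_j)-\Gamma(z)=O(r_j)$, then $z_j-z=o(r_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. The number $\mu:=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\cos s}\,ds$ is real by symmetry, and $1/2<\cos1<\mu<1$. Consider the entire function
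\[
 f(z):=\frac1\mu\int_0^ze^{\mathrm i\cos\zeta}\,d\zeta.
\]
Then $f(z)-z$ is $2\pi$-periodic, and on the real axis we have $1<|f'|<2$ and $\operatorname{Re}f'>1/2$. Hence there are $a\in(0,1)$, $q>1$, and $L>0$ such that
\[
 q\leq|f'(z)|\leq2,\qquad\operatorname{Re}f'(z)\geq1/2,\qquad|f(z)-z|\leq L\qquad\text{if }|\operatorname{Im}z|\leq a.
\]
On this strip, $f''$ is bounded as well.

Call $\eta>0$ \emph{admissible} if no distance in $C$ lies in $[a\eta/2,(4L+2)\eta]$. There are arbitrarily small admissible numbers. Given one, choose a maximal set $F\subset C$ with mutual distances at least $a\eta/2$. Let $U$ be the union of the finitely many strips $\{z\mid|\operatorname{Im}z-c|\leq a\eta\}$, $c\in F$. These strips are at least $4L\eta$ apart. The set $U$ contains the closed $a\eta/2$-neighborhood of $Z$ and lies in its closed $a\eta$-neighborhood. On the strip belonging to $c$, put
\[
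 W(z):=\mathrm ic+\eta f\bigl((z-\mathrm ic)/\eta\bigr).
\]
For $z,z'\in U$, we then have
\begin{equation}\label{eq:W}
 |W(z)-z|\leq L\eta,\qquad\tfrac12|z-z'|\leq|W(z)-W(z')|\leq2|z-z'|.
\end{equation}
The two-sided estimate follows from the bounds on $f'$ if $z$ and $z'$ lie in the same strip, and from the first estimate otherwise.

We choose admissible numbers $\eta_j$, with associated $U_j$ and $W_j$, and numbers $\eps_j>0$ recursively. Put $\eps_0:=\infty$ and take any admissible $\eta_1$. Suppose that $H_j:=W_1\circ\dots\circ W_j$ is defined on $U_j$. It is $2^j$-Lipschitz. On each strip, it is holomorphic with $|H_j'|\geq q^j$ and bounded second derivative. So there is $\eps_j\leq\eps_{j-1}/2$ with $\theta(\eps_j)\geq2^j$ such that
\begin{equation}\label{eq:H}
 |H_j(z)-H_j(z')|\geq\tfrac12q^j|z-z'|\qquad\text{if }z,z'\in U_j,\ |z-z'|\leq2\eps_j.
\end{equation}
Choose an admissible $\eta_{j+1}$ with $(a+L)\eta_{j+1}\leq a\eta_j/2$ and $2^jL\eta_{j+1}\leq\eps_j/32$. The first inequality gives $W_{j+1}(U_{j+1})\subset U_j$, so $H_{j+1}$ is defined on $U_{j+1}$. The second gives $|H_{j+1}-H_j|\leq\eps_j/32$ on $Z$. Thus $\Gamma:=\lim_jH_j$ exists on $Z$, and $|\Gamma-H_j|\leq\eps_j/16$.

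If $|z-z'|\leq t$ and $\eps_j\leq t<\eps_{j-1}$, then $\theta(t)\geq2^{j-1}$ and $|\Gamma(z)-\Gamma(z')|\leq(2^j+1/8)t$. This proves (i). Next, let $\eps_j\leq|z-z'|<\eps_{j-1}$. By \eqref{eq:W} for $W_j$ and, if $j\geq2$, by \eqref{eq:H} for $H_{j-1}$, we have $|H_j(z)-H_j(z')|\geq\frac14q^{j-1}|z-z'|$. Hence
\[
 |\Gamma(z)-\Gamma(z')|\geq\tfrac18q^{j-1}|z-z'|.
\]
So the quotient $|\Gamma(z)-\Gamma(z')|/|z-z'|$ is always at least $1/8$, and it tends to infinity as $|z-z'|\to0$. This proves (ii).
\end{proof}

With values in the line, we only obtain expansion along selected scales. A function of Takagi type serves this purpose.

\begin{lemma}\label{lem:line}
Let $C$ be lacunary and let $\theta$ be a gauge. There is $g\colon\R\to\R$ with the following properties.
\begin{itemize}
\item[(i)] If $t>0$ and $|s-s'|\leq t$, then $|g(s)-g(s')|\leq7t\,\theta(t)$.
\item[(ii)] For each countable $X\subset\R$, there are positive numbers $\tau_j\to0$ such that the following holds. If $s\in X$, $s_j\in\R$, and $c,c_j\in C$ satisfy
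\begin{equation}\label{eq:line}
 s_j-s=O(\tau_j),\qquad|g(s_j)-g(s)+c_j-c|\leq\tfrac12|c_j-c|+O(\tau_j)
\end{equation}
along a subsequence, then $s_j-s=o(\tau_j)$ along this subsequence.
\end{itemize}
\end{lemma}

\begin{proof}
By lacunarity, we can recursively choose integer powers $\eta_j$ of two with the following properties, where $\eps_j:=4^{-j(2j+2)}\eta_j$ and $\eps_0:=\infty$. No distance in $C$ lies in $[\eps_j,\eta_j]$, and we have $\theta(\eps_j)\geq3^j$ and $3^j\eta_j\leq\eps_{j-1}$. Put
\[
 g_j(s):=\sum_{i=1}^j3^i\dist(s,\eta_i\Z),\qquad g:=\lim_jg_j.
\]
Then $|g-g_j|\leq\eps_j$. Between consecutive points of $L_j:=(\eta_j/2)\Z$, the function $g_j$ is affine, and its slope has absolute value in $[3^j/2,3^{j+1}/2]$. If $|s-s'|\leq t$ and $\eps_j\leq t<\eps_{j-1}$, then $\theta(t)\geq3^{j-1}$ and $|g(s)-g(s')|\leq(3^{j+1}/2+2)t$. This proves (i).

Enumerate $X$. For fixed $j$, consider the $j+1$ numbers $\tau=4^{-j(2i+1)}\eta_j$, $i=0,\dots,j$. The intervals $(4^{-j}\tau,4^j\tau)$ are disjoint. So one of them contains none of the numbers $\dist(s,L_j)$, where $s$ runs through the first $j$ elements of $X$. Let $\tau_j$ be the corresponding $\tau$, and note that $\eps_j\leq\tau_j\leq4^{-j}\eta_j$.

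Assume \eqref{eq:line} and let $j$ be large. If $\dist(s,L_j)\geq4^j\tau_j$, then $g_j$ is affine between $s$ and $s_j$. Otherwise, there is $\hat s\in L_j$ with $|s-\hat s|\leq4^{-j}\tau_j$, and $g_j$ is affine between $\hat s$ and $s_j$. In both cases,
\begin{equation}\label{eq:slope}
 |g_j(s_j)-g_j(s)|\geq\tfrac123^j|s_j-s|-2(3/4)^j\tau_j.
\end{equation}
By \eqref{eq:line}, we have $\frac12|c_j-c|\leq|g(s_j)-g(s)|+O(\tau_j)=O(3^j\tau_j)=o(\eta_j)$. The choice of $\eta_j$ then forces $|c_j-c|<\eps_j\leq\tau_j$. Using \eqref{eq:line} again, we get $g_j(s_j)-g_j(s)=O(\tau_j)$, and \eqref{eq:slope} gives $s_j-s=O(3^{-j}\tau_j)$.
\end{proof}

\subsection{The Mapping}

Let $y_j\to\yb$ with $y_j\neq\yb$, and consider the quotients $\dist(\xb,M(y_j))/\norm{y_j-\yb}$. We call $(y_j)$ \emph{good} for $M$ if their lower limit is $0$ for some $\xb\in\R^n$, and \emph{bad} if they tend to infinity for every $\xb\in\R^n$.

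\begin{theorem}\label{thm:main}
Let $m,n\geq1$, let $\theta$ be a gauge, and let $E\subset\R^m\times\Lambda$ be analytic. There is a $\theta$-Lipschitz mapping $M\colon\R^m\tto\R^n$ with the following properties for all $\yb\in\R^m$ and $(v,\alpha)\in\Lambda$.
\begin{itemize}
\item[(i)] If $(\yb,v,\alpha)\in E$, then every sequence converging to $\yb$ with type $(v,\alpha)$ is good.
\item[(ii)] If $(\yb,v,\alpha)\notin E$ and $v\in\Sp_1$, then some sequence of the form $y_j=\yb+r_jv$ converging to $\yb$ with type $(v,\alpha)$ is bad. If $n\geq2$, then every sequence converging to $\yb$ with this type is bad.
\item[(iii)] If $n\geq2m$, then (ii) holds with $\Sp$ in place of $\Sp_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Decreasing $\theta$, we may assume $\theta(t)\leq\max\{1,\ln(1/t)\}$. Since we can scale the values of $M$ and append zero coordinates, it suffices to treat $n\in\{1,2,2m\}$ and to prove the $\theta$-Lipschitz estimate up to a constant factor.

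Take $C$ and $\varphi_c$ from Lemma~\ref{lem:family}. For $n=2$, let $G:=\Gamma$ be the map from Lemma~\ref{lem:plane}. For $n=1$, let $G(s,c):=g(s)+c$ with $g$ from Lemma~\ref{lem:line}. Define
\[
 M(y):=\{G(\varphi_c(y),c)\mid c\in C\}.
\]
The map $(y,c)\mapsto G(\varphi_c(y),c)$ is continuous, so $M(y)$ is nonempty and compact. If $y$ changes by $t>0$, this map changes by at most $49t\,\theta(7t)\leq49t\,\theta(t)$.

For (i), take $c$ from Lemma~\ref{lem:family}(ii) and put $\xb:=G(\varphi_c(\yb),c)$. By the bound on $\theta$, we have $\dist(\xb,M(y_j))=O(r_j/|\ln r_j|)$ along a subsequence.

For (ii) with $n=2$, let $(y_j)$ be any sequence converging to $\yb$ with type $(v,\alpha)$. For $n=1$, apply Lemma~\ref{lem:line}(ii) to the countable set $X:=\{\varphi_c(\yb)\mid c\in C\}$, choose $r_j\in[\tau_j,e^{2\pi}\tau_j]$ with $\cos\ln r_j=\alpha$, and put $y_j:=\yb+r_jv$. Suppose that $(y_j)$ is not bad. Along a subsequence, we then have $G(\varphi_{c_j}(y_j),c_j)-\xb=O(r_j)$ for some $\xb$ and some $c_j\to c$ in $C$. By continuity, $\xb=G(\varphi_c(\yb),c)$. We claim that, along this subsequence,
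\begin{equation}\label{eq:claim}
 \varphi_c(y_j)-\varphi_c(\yb)=o(r_j).
\end{equation}
If $n=2$, Lemma~\ref{lem:plane}(ii) gives $c_j-c=o(r_j)$ and $\varphi_{c_j}(y_j)-\varphi_c(\yb)=o(r_j)$. So \eqref{eq:claim} follows from Lemma~\ref{lem:family}(i). If $n=1$, put $s:=\varphi_c(\yb)\in X$ and $s_j:=\varphi_c(y_j)$. From $|\varphi_{c_j}(y_j)-s_j|\leq16|c_j-c|^2$, Lemma~\ref{lem:line}(i), and the bound on $\theta$, we get $|g(\varphi_{c_j}(y_j))-g(s_j)|\leq\frac12|c_j-c|$ for large $j$. Thus \eqref{eq:line} holds, and \eqref{eq:claim} follows again. But \eqref{eq:claim} contradicts Lemma~\ref{lem:family}(iii).

For $n=2m$, carry out the planar construction $m$ times, with each coordinate of $\R^m$ in the role of $\ell$. Let $M(y)$ be the Cartesian product of the resulting values. Subsequences keep their type, so (i) follows by extracting $m$ successive subsequences. Each $v\in\Sp$ has a coordinate of absolute value $\norm v_\infty$, and a sequence which is bad for the corresponding factor is bad for $M$. This proves (ii) and (iii).
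\end{proof}

We record three consequences of the definitions. The first and third use that, by compactness of $\Lambda$, each sequence in $\R^m\setminus\{\yb\}$ converging to $\yb$ has a subsequence with a type.
\begin{itemize}
\item[(F1)] If $\{\yb\}\times\Lambda\subset E$, then the mapping of Theorem~\ref{thm:main} is inner calm* at $\yb$ with modulus $0$.
\item[(F2)] If some sequence converging to $\yb$ is bad, then this mapping is not inner calm* at $\yb$.
\item[(F3)] If $v\in\Sp$ and, for every $\alpha$, all sequences converging to $\yb$ with type $(v,\alpha)$ are bad, then $v\notin\D_M(\yb)$.
\end{itemize}

\section{Conditions for Inner Calmness*}\label{sec:ic}

We begin with the question from \cite{BM}. Its answer rests on a dichotomy and does not use Section~\ref{sec:example}.

\begin{theorem}\label{thm:FOSC}
Let $M\colon\R^m\tto\R^n$ have closed graph, let $\yb\in\dom M$, and let \eqref{eq:FOSC} hold for every $\xb\in M(\yb)$. Then at least one of the following holds:
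\begin{itemize}
\item[(i)] $M$ has the Aubin property at $(\yb,x)$ for some $x\in M(\yb)$;
\item[(ii)] $M$ is isolatedly calm at $(\yb,x)$ for every $x\in M(\yb)$.
\end{itemize}
If $M$ is also inner semicompact at $\yb$, then it is inner calm* at $\yb$.
\end{theorem}

\begin{proof}
Recall that \eqref{eq:FOSC} implies calmness. So (ii) holds if all points of $M(\yb)$ are isolated. Otherwise, there are $\xb\in M(\yb)$ and points $x_j=\xb+t_ju_j\in M(\yb)$ with $t_j\downarrow0$ and $u_j\to u\in\Sp$. Then $u\in DM(\yb,\xb)(0)$. Suppose that the Aubin property fails at every $(\yb,x_j)$. The Mordukhovich criterion gives unit vectors $y_j^*$ with $(y_j^*,0)\in N_{\gph M}(\yb,x_j)$, and we may assume $y_j^*\to y^*$. Choose a point of $\gph M$ within $t_j/j$ of $(\yb,x_j)$ which has a regular normal within $1/j$ of $(y_j^*,0)$. These points converge to $(\yb,\xb)$ from direction $(0,u)$. Hence the unit vector $y^*$ lies in $D^*M((\yb,\xb);(0,u))(0)$, contrary to \eqref{eq:FOSC}. So (i) holds.

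In case (i), $M$ is inner calm at $(\yb,x)$ and thus inner calm* at $\yb$. Case (ii) is covered by \cite[Lemma~4.3(ii)]{BM}, for which we add a short proof. Take $R$ from \eqref{eq:isc}. The set $M(\yb)\cap R\B$ is compact and discrete, hence finite. Let $\kappa$ be a common constant of isolated calmness at its points. Given $y_j\to\yb$ in $\dom M$, choose $x_j\in M(y_j)\cap R\B$ for large $j$. A subsequence converges to one of these points, and this point satisfies \eqref{eq:ic}.
\end{proof}

The proof only needs the graph to be locally closed around $\{\yb\}\times\R^n$, which is the setting of \cite{BM}. It also shows a limitation. In case (i), $\yb$ is interior to $\dom M$. At boundary points of the domain, \eqref{eq:FOSC} on all of $M(\yb)$ is therefore no weaker than isolated calmness on all of $M(\yb)$.

By \cite[Corollary~4.9(i)]{BM}, \eqref{eq:FOSC} and inner semicontinuity imply a fuzzy form of inner calmness. In that statement, the word ``fuzzy'' cannot be dropped.

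\begin{example}
Put $t_j:=1/j!$ and $\gph M:=\{(0,0)\}\cup\bigcup_j[-t_j,t_j]\times\{t_j\}$. This graph is closed, and $M$ is inner semicontinuous at $(0,0)$. Points of the graph which converge to $(0,0)$ from a direction $(0,u)$, $u\neq0$, eventually lie in the relative interiors of the horizontal segments. The regular normals there belong to $\{0\}\times\R$, so \eqref{eq:FOSC} holds at $(0,0)$. For $y_j:=2t_{j+1}$, however, $\dist(0,M(y_j))=t_j=(j+1)y_j/2$. Thus $M$ is not inner calm at $(0,0)$.
\end{example}

We now determine all sets on which inner calmness* can hold.

\begin{theorem}\label{thm:ic}
Let $m,n\geq1$ and let $\theta$ be a gauge. For $A\subset\R^m$, the following are equivalent.
\begin{itemize}
\item[(i)] $A$ is a $\PI$ set.
\item[(ii)] Some $\theta$-Lipschitz mapping $M\colon\R^m\tto\R^n$ is inner calm* with modulus $0$ at each point of $A$ and is inner calm* at no other point.
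\item[(iii)] $A$ is the set of points of inner calmness* of some mapping $M\colon\R^m\tto\R^n$ with closed graph.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i) and represent $A$ as in \eqref{eq:pi} with $Y=[-1,1]$. Apply Theorem~\ref{thm:main} to $E:=\{(y,v,\alpha)\mid(y,\alpha)\in B\}$. For $\yb\in A$, use (F1). For $\yb\notin A$, there is $\alpha$ with $(\yb,\alpha)\notin B$. So there is a bad sequence $\yb+r_je_1$, where $e_1$ is the first unit vector, and (F2) applies. This proves (ii), which trivially implies (iii).

Assume (iii). Since the graph is closed, $\dom M$ is $\sigma$-compact and $(x,y)\mapsto\dist(x,M(y))$ is lower semicontinuous. For fixed $\kappa$, \eqref{eq:ic} is therefore a Borel condition on $(\yb,(y_j),\xb)$, and the existence of $\xb$ is an analytic condition on $(\yb,(y_j))$. Convergence of $(y_j)$ to $\yb$ within $\dom M$ is a Borel condition. Hence inner calmness* with constant $\kappa$ holds on a $\PI$ set, and $A$ is the union of these sets over $\kappa\in\N$.
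\end{proof}

\section{Where the Calculus Rules Hold}\label{sec:rules}

One might suspect that Theorem~\ref{thm:ic} only reflects the way inner calmness* is defined. In fact, the same complexity is present in the rules. The \emph{validity set} of a rule is the set of all $\yb\in\dom M$ at which it holds.

\begin{theorem}\label{thm:rules}
Let $\theta$ be a gauge, and consider mappings $M\colon\R^m\tto\R^n$ with closed graph and closed domain.
\begin{itemize}
\item[$\mathbf T$] \textup{Tangents:} The validity set of \eqref{eq:T} is always $\PI$. Conversely, let $m,n\geq2$ and let $A\subset\R^m$ be $\PI$. Then there is a $\theta$-Lipschitz mapping $M$ which is inner calm* with modulus $0$ at each point of $A$ and satisfies $\R^2\times\{0\}\not\subset\D_M(\yb)$ for each $\yb\notin A$. In particular, $A$ is its validity set for \eqref{eq:T}.
\item[$\mathbf{\widehat N}$] \textup{Regular normals:} The validity set of \eqref{eq:N} is always analytic. Conversely, let $n\geq2m$ and let $A\subset\R^m$ be analytic. Then there is a $\theta$-Lipschitz mapping $M$ which is inner calm* with modulus $0$ at each point of $A$ and satisfies $\D_M(\yb)=\{0\}$ for each $\yb\notin A$. In particular, $A$ is its validity set for \eqref{eq:N}.
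\item[$\mathbf{dN}$] \textup{Directional limiting normals:} The validity set of \eqref{eq:dN} is always $\PI$. For the mapping in $\mathbf T$, it equals $A$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the examples. Their domain is $\R^m$, so \eqref{eq:T} means $\D_M(\yb)=\R^m$, and \eqref{eq:N} means $\D_M(\yb)^\circ=\{0\}$.

For $\mathbf T$, the set $Y:=\Sp_1\cap(\R^2\times\{0\})$ is compact and uncountable. Represent $A$ as in \eqref{eq:pi} with this $Y$, and apply Theorem~\ref{thm:main} to the analytic set
\[
 E:=\{(y,v,\alpha)\mid v\notin Y\text{ or }(y,v)\in B\}.
\]
For $\yb\in A$, use (F1). For $\yb\notin A$, there is $v\in Y$ such that $(\yb,v,\alpha)\notin E$ for all $\alpha$. Since $n\geq2$, (F3) gives $v\notin\D_M(\yb)$. By \eqref{eq:chain}, both \eqref{eq:T} and \eqref{eq:dN} hold exactly on $A$. For $\mathbf{\widehat N}$, take $E:=A\times\Lambda$ and use (F1), Theorem~\ref{thm:main}(iii), (F3), and \eqref{eq:chain}.

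We turn to the upper bounds. Let $\Omega$ be closed. The relation $z^*\in N_\Omega(z;w)$ says that, for each $j\in\N$, there are $t\in(0,1/j)$, $z'\in\Omega$, and $\zeta\in\widehat N_\Omega(z')$ with $\norm{(z'-z)/t-w}<1/j$ and $\norm{\zeta-z^*}<1/j$. It thus defines a $G_\delta$ set of triples $(z,w,z^*)$. Taking $z^*=0$ shows that the relation $w\in T_\Omega(z)$ is Borel as well. Hence membership in the left-hand side of \eqref{eq:T} or \eqref{eq:dN} is a Borel condition in all variables, and membership in the right-hand side is an analytic one. Both validity sets therefore have the form \eqref{eq:pi}.

By the bipolar theorem, \eqref{eq:N} holds if and only if there is a sequence $(v_j)\subset\D_M(\yb)$ such that the closed convex cone $K$ generated by it contains $T_{\dom M}(\yb)$. This inclusion is equivalent to $\dist(y-\yb,K)=o(\norm{y-\yb})$ as $y\to\yb$ within a fixed countable dense subset of $\dom M$. The distance is an infimum of countably many continuous functions of $(\yb,(v_j))$, so the inclusion is a Borel condition. Projecting out $(v_j)$ shows that the validity set is analytic.
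\end{proof}

Neither dimension can be lowered in assertion $\mathbf T$. The second part of the next result adapts a classical argument about contingents, see \cite[Chapter~IX]{Saks}.

\begin{proposition}\label{prop:dim}
Let $M\colon\R^m\tto\R^n$ have closed graph and closed domain.
\begin{itemize}
\item[(i)] If $m=1$, then the validity set of \eqref{eq:T} is analytic.
\item[(ii)] If $n=1$, then \eqref{eq:T} holds at Lebesgue almost every point of $\dom M$.
\end{itemize}
\end{proposition}

\begin{proof}
For $m=1$, only the directions $v=\pm1$ have to be tested, so (i) follows from the preceding proof.

For (ii), put $\Omega:=\gph M\subset\R^{m+1}$. It suffices to show $\D_M(y)=\R^m$ for almost every $y\in\dom M$. This equality is clear if $T_\Omega(y,x)=\R^{m+1}$ for some $x\in M(y)$. Consider a point $z\in\Omega$ with $T_\Omega(z)\neq\R^{m+1}$. Since this cone is closed, there are a vector $e$ from a fixed countable dense subset of the unit sphere and a rational $\eps\in(0,1)$ such that
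\[
 \langle e,z'-z\rangle\leq(1-\eps)\norm{z'-z}\qquad\forall z'\in\Omega\cap(z+\eps\B).
\]
Split the set of all such $z$ into countably many pieces, each with a fixed pair $(e,\eps)$ and diameter at most $\eps$. On a piece, we have $|\langle e,z'-z\rangle|\leq(1-\eps)\norm{z'-z}$, so the orthogonal projection onto $e^\perp$ has a Lipschitz inverse there. Extending this inverse, we see that the piece lies in $h(X)$, where $h\colon\R^m\to\R^{m+1}$ is Lipschitz and $X:=h^{-1}(\Omega)$.

Let $f\colon\R^m\to\R^m$ consist of the first $m$ components of $h$. Let $X'$ be the set of density points $\xi\in X$ at which $h$ is differentiable and $\nabla f(\xi)$ is invertible. By the density theorem, Rademacher's theorem, and the area formula \cite{EG}, $f(X\setminus X')$ is a null set. For $\xi\in X'$, we have $T_X(\xi)=\R^m$. So $T_\Omega(h(\xi))$ contains the range of $\nabla h(\xi)$, which gives $\D_M(f(\xi))=\R^m$. As there are countably many pieces, (ii) follows.
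\end{proof}

\section{Applications}\label{sec:app}

\subsection{A Lower Bound for Qualification Conditions}

Let $\M$ be the set of all mappings $\R^m\tto\R^n$ with nonempty closed graph. Under set convergence of the graphs, it is a Polish space, and $(M,z)\mapsto\dist(z,\gph M)$ is continuous, see \cite[Chapter~4]{RW}. By a \emph{condition}, we mean a set $\mathcal P$ of pairs $(M,\yb)\in\M\times\R^m$. It is $\SI$ if it asks for the existence of a certificate which passes all tests from some family. Certificates and tests may be arbitrary sequences of vectors, and passing a test may be any Borel relation.

For instance, the hypotheses of Theorem~\ref{thm:FOSC} form a $\SI$ condition. For inner semicompactness, this is seen from \eqref{eq:isc}. A failure of \eqref{eq:FOSC} at some point of $M(\yb)$ is witnessed by sequences of graph points and normals. By \cite[Exercise~6.18]{RW}, proximal normals suffice, and these are described by the distance to the graph. So the absence of such a witness is a family of Borel tests. The criteria of Mordukhovich and Levy--Rockafellar, imposed at some or at all points of $M(\yb)$, are $\SI$ for the same reason.

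Conditions of this class cannot even distinguish two extreme cases. Fix a gauge $\theta$. Let $\M_+$ consist of the $\theta$-Lipschitz mappings which are inner calm* everywhere. If $m,n\geq2$, let $\M_-$ consist of the $\theta$-Lipschitz mappings which satisfy \eqref{eq:T} nowhere. If $\min\{m,n\}=1$, let it consist of those which are inner calm* nowhere.

\begin{theorem}\label{thm:sep}
For all $m,n\geq1$, no $\SI$ subset of $\M$ contains $\M_+$ and is disjoint from $\M_-$.
\end{theorem}

\begin{proof}
Take a $\PI$ set $A_0\subset\R$ which is not $\SI$, and put $A:=\R^m\times A_0$. Let $M\colon\R^{m+1}\tto\R^n$ be the mapping for $A$ from Theorem~\ref{thm:rules}\,$\mathbf T$ if $m,n\geq2$, and from the proof of Theorem~\ref{thm:ic} otherwise. The mappings $M_a:=M(\cdot,a)$ are $\theta$-Lipschitz, and $a\mapsto M_a$ is continuous from $\R$ to $\M$. For $a\in A_0$, we have $M_a\in\M_+$.

Let $a\notin A_0$ and $y\in\R^m$. If $m,n\geq2$, then $\D_M(y,a)$ misses a vector of $\R^m\times\{0\}$ and contains $\D_{M_a}(y)\times\{0\}$. So $M_a$ violates \eqref{eq:T} at $y$. Otherwise, there is a bad sequence $(y+r_je_1,a)$, so $M_a$ is not inner calm* at $y$. In both cases, $M_a\in\M_-$. A set as in the statement would thus have the pre-image $A_0$ under $a\mapsto M_a$, which is impossible.
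\end{proof}

\begin{corollary}\label{cor:cq}
Let $m,n\geq2$ and let $\theta$ be a gauge. There is no $\SI$ condition $\mathcal P$ such that
\[
 M\text{ is inner calm* at }\yb\quad\Longrightarrow\quad(M,\yb)\in\mathcal P\quad\Longrightarrow\quad\eqref{eq:T}\text{ holds at }\yb
\]
for all $\theta$-Lipschitz mappings $M$ and all $\yb$. No Borel condition satisfies these implications for each such $M$ at almost every $\yb$. If \eqref{eq:T} is replaced by inner calmness*, both statements hold for all $m,n\geq1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sep} to $\{M\mid(M,0)\in\mathcal P\}$ in the first case, and to $\{M\mid(M,y)\in\mathcal P\text{ for almost all }y\}$ in the second. The latter set is Borel by Tonelli's theorem.
\end{proof}

\subsection{Measurability}

Statements about typical parameters usually presuppose that the set of good parameters is measurable. For the present calculus, this cannot be taken for granted.

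\begin{corollary}
Assume that ZFC is consistent, and let $\theta$ be the gauge $\max\{1,\ln(1/t)\}$. Each of the following statements is independent of ZFC.
\begin{itemize}
\item[(i)] For fixed $m,n\geq1$: every $\theta$-Lipschitz mapping $\R^m\tto\R^n$ has a Lebesgue measurable set of points of inner calmness*.
\item[(ii)] For fixed $m,n\geq2$: every $\theta$-Lipschitz mapping $\R^m\tto\R^n$ has a Lebesgue measurable validity set for \eqref{eq:T}.
\end{itemize}
The same holds for the class of all mappings with closed graph and closed domain. If $\min\{m,n\}=1$, the statement in (ii) is provable in ZFC.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:ic} and~\ref{thm:rules}, each statement is equivalent, for either class, to the measurability of all $\PI$ subsets of $\R^m$. The latter follows from Martin's axiom together with the negation of the continuum hypothesis \cite{MS}, and it fails under G\"odel's axiom of constructibility \cite[Chapter~25]{Jech}. Both assumptions are consistent relative to ZFC. The last claim follows from Proposition~\ref{prop:dim}.
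\end{proof}

\subsection{Marginal Functions}

The same phenomenon occurs for minimization problems with Lipschitzian data. Given $f\colon\R^n\times\R^m\to\R$, put $\vartheta(y):=\inf_xf(x,y)$ and $S(y):=\argmin_xf(x,y)$. We write $\mathrm d$ for the subderivative, whose epigraph is the tangent cone to the epigraph. Under fuzzy inner calmness* of the level set mapping, the proof of \cite[Theorem~5.1]{BM} produces a pair $(\xb,u)$ as in the following statement.

\begin{corollary}
Let $m\geq2$ and let $A\subset\R^m$ be $\PI$. There is a $1$-Lipschitz function $f\colon\R^2\times\R^m\to\R$ with $\vartheta\equiv0$ and with a continuous, compact-valued solution mapping $S$ such that
\[
 \yb\in A\quad\Longleftrightarrow\quad\forall v\in\R^m\ \exists\xb\in S(\yb)\ \exists u\in\R^2\colon\ \ \mathrm d\vartheta(\yb)(v)=\mathrm df(\xb,\yb)(u,v).
\]
\end{corollary}

\begin{proof}
Take $M\colon\R^m\tto\R^2$ from Theorem~\ref{thm:rules}\,$\mathbf T$ and put $f(x,y):=\dist((y,x),\gph M)$. Then $\vartheta\equiv0$ and $S=M$. For $\xb\in M(\yb)$, we have $\mathrm df(\xb,\yb)(u,v)=\dist((v,u),T_{\gph M}(\yb,\xb))$, see \cite[Example~8.53]{RW}. The right-hand side of the equivalence therefore says that $\D_M(\yb)=\R^m$.
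\end{proof}

\section{Concluding Remarks}\label{sec:end}

The first-order hypotheses considered in \cite{BM} do imply inner calmness*, but no $\SI$ condition characterizes this property. For $m,n\geq2$, none even lies between it and the tangent rule. These obstructions appear as soon as Lipschitz continuity is relaxed by any unbounded gauge. They do not exclude further sufficient conditions, or characterizations within classes of mappings that have more structure.

Two questions on dimensions remain. We do not know whether the bound $n\geq2m$ for regular normals in Theorem~\ref{thm:rules} can be lowered when $m\geq2$. For $n=1$ and $m\geq2$, the tangent rule fails only on a null set, and we have not determined which null sets occur.

\end{document}
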